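# A short proof of the closed form of the q-additive Choquet kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The q-additive Choquet kernel of two vectors in $\mathbb R^m$ is a sum over all nonempty sets of at most $q$ attributes. Fallah Tehrani, Strickert, and Ahrens reduced it to a closed form with quadratically many terms. Their proof counts subsets by size, in two cases that depend on where the two vectors attain their minima. We prove the same formula, for all real vectors and all degrees, without these counts. The kernel is a Choquet integral whose set function is an ordered weighted sum. Its coefficients therefore record what happens to that sum when one entry is deleted from a sorted list, and Pascal's rule gives the answer. Read backwards, the argument evaluates the kernel by insertion sort in $O(m^2)$ arithmetic operations and comparisons.

**KEYWORDS**
Choquet integral, Choquet kernels, Möbius transform, ordered weighted averaging

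## 1 | INTRODUCTION

Monotone classifiers built on the Choquet integral can express interactions between attributes, but they need one parameter for each interacting set. A kernel method avoids listing these parameters, provided that the kernel is cheap to evaluate. For $m$ attributes and interactions of order at most $q$, the relevant kernel is

$$
K^q(\mathbf x,\mathbf x')=\sum_{\substack{T\subseteq\{1,\dots,m\}\\ 1\le |T|\le q}}\ \min_{a\in T}x_a\cdot\min_{a\in T}x'_a,\qquad \mathbf x,\mathbf x'\in\mathbb R^m. \tag{1}
$$

This sum can have $2^m-1$ terms. The main result of Fallah Tehrani, Strickert, and Ahrens (2020, Theorem 1) rewrites it with $O(m^2)$ terms whose coefficients are sums of binomial coefficients.

This paper gives a simpler proof of that theorem. We apply one elementary identity, the Möbius representation of the Choquet integral, first to $\mathbf x$ and then to $\mathbf x'$, and finish with a subtraction. The only count required is that an $n$-element set has $\sum_{j\le q}\binom nj$ subsets of size at most $q$. The two kinds of coefficients in the theorem are the first and second differences of this sequence. Ties, negative entries, and singletons need no separate argument.

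Section 2 reviews earlier derivations. Section 3 states and proves the identity. Section 4 contains the theorem and its proof, followed by an example and the cost of evaluation. Section 5 concludes.

## 2 | RELATED WORK

The full Choquet kernel, $q=m$, goes back to Fallah Tehrani (2014) and Fallah Tehrani, Strickert, and Hüllermeier (2014). Restricting the order of the interactions is the notion of additivity introduced by Grabisch (1997). Two lines of work bear on the proof below.

- **Counting by the positions of two extrema.** Fallah Tehrani et al. (2020) set the singletons aside, sort $\mathbf x$, and factor out its minimum. They then distinguish whether the attribute that minimizes $\mathbf x$ also minimizes $\mathbf x'$. In each case they count subsets of each size and sum over the sizes. Finally, they combine the cases and restore the singletons. This is the only earlier proof of the q-additive formula that we know. Staals and Tsirogiannis (2016, Section 3) use the same two cases for the expected product of the coordinate maxima of a random planar point set. With inclusion probabilities $1/2$ and a change of sign, their algorithm evaluates the full kernel in $O(m\log m)$ time for vectors without ties.

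- **Identities for a single vector.** The Möbius representation of the Choquet integral is classical (Chateauneuf & Jaffray, 1989). When the Möbius coefficients depend only on cardinality, the integral is, up to normalization, an ordered weighted average in the sense of Yager (1988). The binomial weights that arise belong to the binomial decomposition of Calvo and De Baets (1998); see also Bortot and Marques Pereira (2024).

Lemma 1 and Equation (6) below are thus known, and we prove them for completeness. Our first use of the lemma corresponds to the factoring step of Fallah Tehrani et al. (2020). The contribution is to replace all of their subsequent counting by the difference of two instances of (6).

## 3 | THE DISCRETE CHOQUET INTEGRAL

Let $A$ be a finite set. Assign a real number $c(T)$ to every nonempty $T\subseteq A$, and put

$$
\nu(B)=\sum_{\emptyset\ne T\subseteq B}c(T),\qquad B\subseteq A.
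$$

Thus $c$ is the Möbius transform of $\nu$. We do not require $\nu$ to be monotone or normalized. The two sides of the next identity are the two usual expressions for the Choquet integral with respect to $\nu$.

**Lemma 1.** *Let $z\in\mathbb R^A$, and list $A$ as $a_1,\dots,a_n$ with $z_{a_1}\le\dots\le z_{a_n}$. Put $B_k=\{a_k,\dots,a_n\}$ and $B_{n+1}=\emptyset$. Then*

$$
\sum_{\emptyset\ne T\subseteq A}c(T)\min_{a\in T}z_a=\sum_{k=1}^n z_{a_k}\bigl(\nu(B_k)-\nu(B_{k+1})\bigr).
$$

*Proof.* Each nonempty $T$ is contained in $B_k$ but not in $B_{k+1}$ for exactly one $k$, and then $\min_{a\in T}z_a=z_{a_k}$. Hence $c(T)$ has the same coefficient on both sides. ∎

For integers $n,r\ge0$, write

$$
N_r(n)=\sum_{j=0}^r\binom nj,\qquad N_{-1}(n)=0,
$$

where $\binom nj=0$ for $j>n$. Pascal's rule, summed over $j$, reads

$$
N_r(n+1)-N_r(n)=N_{r-1}(n). \tag{2}
$$

## 4 | THE CLOSED FORM OF THE CHOQUET KERNELS

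Choose a permutation $\sigma$ with $x_{\sigma_1}\le\dots\le x_{\sigma_m}$. For each $i$, sort the entries $x'_{\sigma_i},\dots,x'_{\sigma_m}$ into a list

$$
y_{i,1}\le\dots\le y_{i,m-i+1},
$$

and let $p_i$ be the position of the entry $x'_{\sigma_i}$ in this list. All ties may be broken arbitrarily.

**Theorem 1** (Fallah Tehrani et al., 2020). *For all $\mathbf x,\mathbf x'\in\mathbb R^m$ and $1\le q\le m$,*

$$
K^q(\mathbf x,\mathbf x')=\sum_{i=1}^m x_{\sigma_i}\left\{\sum_{k=1}^{p_i-1}N_{q-2}(m-i-k)\,y_{i,k}+N_{q-1}(m-i-p_i+1)\,x'_{\sigma_i}\right\}. \tag{3}
$$

*Written out, this says that $K^1(\mathbf x,\mathbf x')=\langle\mathbf x,\mathbf x'\rangle$ and that, for $q\ge2$,*¹

$$
\begin{aligned}
K^q(\mathbf x,\mathbf x')=\langle\mathbf x,\mathbf x'\rangle+\sum_{i=1}^{m-1}x_{\sigma_i}\Biggl\{&\sum_{k=1}^{p_i-1}\Biggl(1+\sum_{j=1}^{q-2}\binom{m-i-k}{j}\Biggr)y_{i,k}\\
&+\sum_{j=1}^{q-1}\binom{m-i-p_i+1}{j}x'_{\sigma_i}\Biggr\}.
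\end{aligned}\tag{4}
$$

*Proof.* Put $A_i=\{\sigma_i,\dots,\sigma_m\}$, $A_{m+1}=\emptyset$, and

$$
\mu(A)=\sum_{T\subseteq A,\ 1\le|T|\le q}\ \min_{a\in T}x'_a .
$$

Lemma 1, with $z=\mathbf x$ and $c(T)=\mathbf 1_{|T|\le q}\min_{a\in T}x'_a$, gives

$$
K^q(\mathbf x,\mathbf x')=\sum_{i=1}^m x_{\sigma_i}\bigl(\mu(A_i)-\mu(A_{i+1})\bigr). \tag{5}
$$

Now let $y_1\le\dots\le y_n$ be the entries of $\mathbf x'$ on a set $A$. Apply Lemma 1 to them with $c(T)=\mathbf 1_{|T|\le q}$, so that $\nu(B)=N_q(|B|)-1$. By (2),

$$
\mu(A)=\sum_{k=1}^n N_{q-1}(n-k)\,y_k. \tag{6}
$$

In words, *an entry with $r$ entries to its right has weight $N_{q-1}(r)$.*

Deleting $y_p$ from the list removes its term and lowers $r$ by one for each of $y_1,\dots,y_{p-1}$. Nothing else changes. By (2), the old sum minus the new one is

$$
\sum_{k=1}^{p-1}N_{q-2}(n-k-1)\,y_k+N_{q-1}(n-p)\,y_p .
$$

Passing from $A_i$ to $A_{i+1}$ is such a deletion, with $n=m-i+1$ and $p=p_i$. Substitution in (5) gives (3).

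To obtain (4), expand the definition of $N$. The $j=0$ terms of $N_{q-1}$ add up to $\langle\mathbf x,\mathbf x'\rangle$, and nothing else remains for $i=m$ because $p_m=1$. ∎

**Example.** Take $\mathbf x=(1,2,3,4,5)$ and $\mathbf x'=(8,9,10,6,7)$, the vectors used by Fallah Tehrani et al. (2020). For $q=3$, the weights in (6), read from the right, are $1,2,4,7,11$. Hence

$$
\begin{aligned}
\mu(A_1)&=11\cdot6+7\cdot7+4\cdot8+2\cdot9+1\cdot10=175,\\
\mu(A_2)&=7\cdot6+4\cdot7+2\cdot9+1\cdot10=98.
\end{aligned}
$$

Their difference, $4\cdot6+3\cdot7+4\cdot8$, is the expression in braces in (3) for $i=1$. Since $x_i=i$, Equation (5) reduces to $K^q=\sum_i\mu(A_i)$. Table 1 lists the values for all five degrees. They agree with the totals in the original paper.

**TABLE 1** The kernels in the example, computed from (5) and (6)

| $q$ | Weights from the right | $\mu(A_1)$ | $\mu(A_2)$ | $\mu(A_3)$ | $\mu(A_4)$ | $\mu(A_5)$ | $K^q$ |
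|---|---|---|---|---|---|---|---|
| 1 | 1, 1, 1, 1, 1 | 40 | 32 | 23 | 13 | 7 | 115 |
| 2 | 1, 2, 3, 4, 5 | 110 | 73 | 42 | 19 | 7 | 251 |
| 3 | 1, 2, 4, 7, 11 | 175 | 98 | 48 | 19 | 7 | 347 |
| 4 | 1, 2, 4, 8, 15 | 206 | 104 | 48 | 19 | 7 | 384 |
| 5 | 1, 2, 4, 8, 16 | 212 | 104 | 48 | 19 | 7 | 390 |

The original analysis bounds the cost of evaluation by $O(m^2\log m)$. Reversing the deletions in the proof removes the need for repeated sorting.

**Corollary 1.** *Uniformly in $1\le q\le m$, the value $K^q(\mathbf x,\mathbf x')$ can be computed with $O(m^2)$ arithmetic operations and comparisons, while storing $O(m)$ numbers.*

*Proof.* Put $r=q-1$. For $0\le n\le m$, tabulate $\binom nr$. It is $0$ for $n<r$ and $1$ for $n=r$, and it satisfies $\binom{n+1}r=\frac{n+1}{n+1-r}\binom nr$ for $n\ge r$. Starting from $N_r(0)=1$, the relations

$$
N_{r-1}(n)=N_r(n)-\binom nr,\qquad N_r(n+1)=N_r(n)+N_{r-1}(n)
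$$

then give all coefficients in (3) in $O(m)$ operations.

Sort $\mathbf x$ once. For $i=m,m-1,\dots,1$, insert $x'_{\sigma_i}$ into a sorted list that is initially empty. After this insertion, the list is $y_{i,1},\dots,y_{i,m-i+1}$ and the insertion position is $p_i$. The insertion and the $i$-th summand of (3) each take $O(m)$ operations. ∎

## 5 | CONCLUDING REMARKS

The closed form of the q-additive Choquet kernel follows from two applications of the Möbius representation and one deletion from a sorted list. The original proof obtains the linear part and the two binomial sums separately, whereas here all three come from the same subtraction. For computation, (5) and (6) already suffice, and neither involves the positions $p_i$. The correction of non-monotone measures, which Fallah Tehrani et al. (2020) also study, is independent of the kernel formula and has not been treated here.

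## ENDNOTE

¹ Equation (4) is the original formula with its index conventions made explicit. The ranks are taken within $x'_{\sigma_i},\dots,x'_{\sigma_m}$, and the upper binomial arguments depend on $i$. This is the reading that reproduces the coefficients in Table 1 of Fallah Tehrani et al. (2020).
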